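\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Short Identifiability Proofs for Nonlinear and Nonstationary Autoregressive Blind Source Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Identifiability Proofs}
\institute{}
\maketitle

\begin{abstract}
Nonlinear blind source separation is meaningful only when the data determine the latent components. Sipil\"a, Nordhausen and Taskinen showed that the sufficient statistics of nonstationary autoregressive exponential families are determined up to an invertible affine map. We prove this theorem by counting dimensions in the span of the log-likelihood ratios. The proof uses no Jacobians, no differentiation and no map between the two latent spaces. We also prove the block-affine refinement, with one continuous derivative of the statistics and no smoothness of the mixing function. This second proof avoids a rank lemma of the original one, which fails for Gaussian autoregressive components with constant innovation variance.
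\end{abstract}

\section{Introduction}

Blind source separation (BSS) explains a multivariate observation $\bs x\in\mathbb R^S$, recorded at some location and time, by independent latent components $\bs z\in\mathbb R^P$. With a mixing function $\bs f$ and independent noise $\bs\epsilon$, the model is
\begin{align}
\bs x=\bs f(\bs z)+\bs\epsilon. \label{eq:bss}
\end{align}
When $\bs f$ is nonlinear, independence alone does not determine the components. One remedy is to let their distribution change with an observed auxiliary variable $\bs u$, such as the time segment \cite{tcl}.

For exponential families, \cite{ivae} proved that sufficient change in $\bs u$ identifies the sufficient statistics up to an affine map. A temporal version with minimal statistics appears in \cite{lachapelle}. Later, \cite{xi} showed that the result of \cite{ivae} needs no smoothness of $\bs f$, and \cite{yi} placed it in a general theory of log-density ratios. Sipil\"a, Nordhausen and Taskinen \cite{snt} allowed the statistics to depend on the past of each component. Their main theorem gives affine identifiability in this autoregressive model, and their second theorem reduces the affine map to a block permutation.

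In this paper, we give new proofs of both theorems. The idea for the main theorem is that the data determine the likelihood ratios between different values of $\bs u$. Modulo constants, the logarithms of these ratios span a vector space, and the statistics of either model form a basis of it. The affine map is the change of basis. This is the reasoning behind the classical uniqueness of minimal representations of an exponential family \cite[Sect.~8.1]{bn}, and we show that it does all the work once the noise is removed.

Section~\ref{sec:model} states the model and the theorems, Section~\ref{sec:comparison} compares the proofs with earlier ones, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lemmas} contains two lemmas, used only for the block-affine theorem. The proofs of the theorems are in Appendix~\ref{app:proofs}.

\section{Autoregressive model and identifiability}
\label{sec:model}

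We first recall the model of \cite{snt} and its two identifiability classes. We then state the theorems and relate their assumptions to the original ones.

The mixing function maps the latent space $\mathcal Z$, a product of $P$ open intervals, onto $\mathcal X\subset\mathbb R^S$. A \emph{history} $\bs x^-\in\mathcal X^R$ lists the previous $R\geq0$ values. As in \cite{snt}, conditioning on it means conditioning on $\bs z^-=\bs f^{-1}(\bs x^-)$, where the inverse is applied at each lag. The latent density is
\begin{align}
p(\bs z\mid\bs z^-,\bs u)=\prod_{i=1}^P\frac{Q_i(z_i,z_i^-)}{Z_i(\bs u)}\exp\bigl[\bs\lambda_i(\bs u)^\top\bs T_i(z_i,z_i^-)\bigr], \label{eq:family}
\end{align}
where each factor is a probability density in $z_i$, and $\bs T_i$ and $\bs\lambda_i$ take values in $\mathbb R^k$. Stacking them gives $\bs T$ and $\bs\lambda$, with values in $\mathbb R^{Pk}$. The proofs in \cite{snt} work with $\log Q_i$, so that $Q_i>0$. We allow, more generally, that $\{z_i:Q_i(z_i,z_i^-)>0\}$ is an open interval depending on $z_i^-$. All maps are Borel measurable, and we recall that a Borel injection has a Borel image and a Borel inverse \cite[Cor.~15.2]{kechris}.

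A second model of the same form is marked by tildes. It has the same $P$, $k$ and noise distribution, and $\tilde{\bs f}:\mathcal Z\to\mathcal X$ is a bijection. Let $\mu_{\bs u}$ and $\tilde\mu_{\bs u}$ be the laws of the noise-free observation in the two models, given $\bs u$ and the history. Through $\bs z=\bs f^{-1}(\bs x)$ and $\tilde{\bs z}=\tilde{\bs f}^{-1}(\bs x)$, we regard
\begin{align*}
\bs T=\bs T(\bs f^{-1}(\bs x),\bs f^{-1}(\bs x^-))\quad\text{and}\quad
\tilde{\bs T}=\tilde{\bs T}(\tilde{\bs f}^{-1}(\bs x),\tilde{\bs f}^{-1}(\bs x^-))
\end{align*}
as functions on the same set $\mathcal X\times\mathcal X^R$. Two such functions are considered equal if, for every history, they agree $\mu_{\bs u}$-almost surely. By (\ref{eq:family}), the choice of $\bs u$ does not matter here. A \emph{constant} depends on neither $\bs x$ nor $\bs x^-$.

\begin{definition}
The set $(\bs f,\bs T,\bs\lambda)$ is identifiable up to an affine transformation if every second model that gives the same distribution of the observation for all $\bs x^-$ and $\bs u$ satisfies
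\begin{align}
\tilde{\bs T}=\bs A\bs T+\bs c \label{eq:affine}
\end{align}
for a constant invertible matrix $\bs A$ and a constant vector $\bs c$. The identifiability is block-affine if $\bs A$ has exactly one nonzero $k\times k$ block in each block row and block column.
\end{definition}

The main theorem is the following form of \cite[Theorem~1]{snt}.

\begin{theorem}
\label{thm:affine}
Assume the model (\ref{eq:bss})--(\ref{eq:family}) and the following:
\begin{enumerate}[label=(\roman*)]
\item The characteristic function $\rho_{\bs\epsilon}$ of the noise is nonzero almost everywhere.
\item The function $\bs f$ is injective.
\item The dimension $k$ is minimal: for each $i$, if $\bs\alpha^\top\bs T_i$ is constant, then $\bs\alpha=\bs0$.
\item For some $\bs u_0,\dots,\bs u_{Pk}$, the matrix $\bs L$ with columns $\bs\lambda(\bs u_l)-\bs\lambda(\bs u_0)$, $l=1,\dots,Pk$, is invertible.
\end{enumerate}
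Then $(\bs f,\bs T,\bs\lambda)$ is identifiable up to an affine transformation.
\end{theorem}

Assumptions (i), (ii) and (iv) are those of \cite{snt}. Assumption (iii) is part of the definition of the family in \cite[Appendix~A]{snt}, since a constant combination would let us eliminate one statistic and absorb the constant into $Z_i$. The two further requirements of the original theorem, differentiability of $\bs T$ and linear independence on every set of positive measure, are not needed. Neither (iii) nor (iv) is assumed for the second model.

Linear independence cannot replace minimality. For $P=1$ and $R=0$, the family $N(u_1,1)$ is represented both by $\bs T=(z,1)^\top$, $\bs\lambda=(u_1,u_2)^\top$ and by $\tilde{\bs T}=(z,z^2)^\top$, $\tilde{\bs\lambda}=(u_1,0)^\top$, and (\ref{eq:affine}) fails. If (iv) is imposed on both models, however, equation (\ref{eq:ratio}) of the proof gives the conclusion without (iii).

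In \cite{snt}, identity (\ref{eq:affine}) is written for all $\bs x$. It has to be read up to null sets there too, because changing $\tilde{\bs T}_1$ at one value of $\tilde z_1$ affects neither the hypotheses nor the data. When $Q_i>0$ and both $\tilde{\bs f}^{-1}\circ\bs f$ and the statistics are continuous in the current variable, (\ref{eq:affine}) extends to every $\bs x$ by continuity. Likewise, if the noise-free densities are taken to be positive and equal at every point, as in the original proof, then our proof applies pointwise.

The second result strengthens \cite[Theorem~2]{snt}.

\begin{theorem}
\label{thm:block}
In addition to the assumptions of Theorem~\ref{thm:affine}, assume:
\begin{enumerate}[label=(\roman*)]
\item $k\geq2$.
\item The statistics of both models are continuously differentiable in the current variable.
\end{enumerate}
Then $(\bs f,\bs T,\bs\lambda)$ is identifiable up to a block-affine transformation.
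\end{theorem}

The original statement asks for second derivatives of the statistics and of the mixing function, and its proof uses this smoothness for both models. Here the mixing functions need only be measurable.

\section{Comparison with earlier proofs}
\label{sec:comparison}

\subsection{Affine identifiability}

The proof in \cite{snt} follows \cite{ivae}. After removing the noise, it computes the density of $\bs f(\bs z)$ by a change of variables and cancels the Jacobian determinants between values of $\bs u$. It then proves separately that $\bs A$ is invertible. For this it uses strongly exponential families, a lemma that selects $k$ points per component with independent derivative vectors, and a matrix of Jacobians at those points.

The closest treatments without smoothness are \cite{xi,yi}. Both pass through the latent transformation between the two models. In \cite{yi}, this transformation is shown to preserve null sets, densities are transported with its Radon--Nikodym derivative, and that derivative is cancelled to obtain an identity between log-density ratios. The known theorems are then recovered by adding their model-specific arguments.

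Our proof compares $\mu_{\bs u}$ with $\mu_{\bs u_0}$ directly on $\mathcal X$. There is no latent transformation to study and no volume factor to cancel, also when $S>P$. A single dimension count gives both the existence and the invertibility of $\bs A$. The ingredients that remain are known: removal of noise by characteristic functions \cite{ivae}, log-density ratios \cite{tcl,yi}, and minimality \cite{bn,lachapelle}. The simplification is that nothing else is needed.

\subsection{Block-affine identifiability}

The usual proof takes mixed second derivatives of the affine identity \cite{ivae,lu,snt,yamada}. In \cite{snt} it rests on Lemma~4 there, which asserts that the derivatives $\bs T_i'$ and $\bs T_i''$ in the current variable have joint rank two almost everywhere. This can fail when $R\geq1$. For $z\mid z^-\sim N(\gamma(\bs u)z^-,1)$, we have
\begin{align*}
\bs T=\bigl(zz^-,(z^-)^2\bigr)^\top,\qquad \bs\lambda=\bigl(\gamma,-\gamma^2/2\bigr)^\top,\qquad \bs T''=\bs0,
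\end{align*}
although no nonzero combination of the statistics is constant on a set of positive measure in the $(z,z^-)$-plane. This is the basic case in which only the autoregressive coefficient is nonstationary.

Our proof covers this case. It starts from the observation that a sum of curves can lie on a single curve only if their tangents are parallel. For $R=0$, which is the setting of \cite[Theorem~2]{ivae}, this observation is the whole proof. For $R\geq1$ we add a covariance computation, in the spirit of linear BSS by changing variances \cite{pham}, and a conditional expectation. We are not aware of an earlier proof along these lines.

\section{Conclusions and Discussion}
\label{sec:conclusion}

Affine identifiability in the autoregressive model amounts to a change of basis in the span of the log-likelihood ratios. Block-affine identifiability follows when $k\geq2$ and the statistics are continuously differentiable. Neither result needs a smooth mixing function.

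We have kept the modelling conventions of \cite{snt}: the two models share the noise distribution, and the history enters without noise. Theorem~\ref{thm:block} concerns the statistics, so recovering the components themselves requires in addition that the statistics determine them, as they do for Gaussian components with varying means.

\appendix

\section{Lemmas for block-affine identifiability}
\label{app:lemmas}

The proof of Theorem~\ref{thm:affine} does not use this section.

\begin{lemma}
\label{lem:curve}
Let $\bs g_1,\dots,\bs g_P$ and $\bs h$ be $C^1$ maps from open intervals to $\mathbb R^k$. Suppose that $\sum_a\bs g_a(y_a)$ lies in the image of $\bs h$ for almost every $\bs y$. Then $\bs g_a'(y_a)$ and $\bs g_b'(y_b)$ are linearly dependent for all $\bs y$ and all $a\neq b$.
\end{lemma}

\textit{Proof:} Suppose they are independent at some point, and choose a linear map $\bs\Pi:\mathbb R^k\to\mathbb R^2$ that keeps them independent. Near that point, the two entries of $\bs\Pi\sum_j\bs g_j(y_j)$ can replace $y_a,y_b$ as $C^1$ coordinates, by the inverse function theorem. The $C^1$ curve $\bs\Pi\bs h$ has zero area, so almost every nearby $\bs y$ is mapped outside it. This contradicts the hypothesis. \qed

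\medskip
Let $\Theta$ be the simplex with vertices $\bs\lambda(\bs u_0),\dots,\bs\lambda(\bs u_{Pk})$. Its interior $\Theta^\circ$ is nonempty by assumption (iv). For $\bs\theta\in\Theta$, put
\begin{align*}
\psi_i(\bs\theta,z_i^-)=\log\int Q_i(z_i,z_i^-)\exp\bigl[\bs\theta_i^\top\bs T_i(z_i,z_i^-)\bigr]\,dz_i .
\end{align*}
The integrand is bounded by the sum of its values at the vertices, so $\psi_i$ is finite and continuous on $\Theta$. Let $p_{\bs\theta}$ be the density (\ref{eq:family}) with $\bs\theta_i$ and $e^{\psi_i}$ in place of $\bs\lambda_i(\bs u)$ and $Z_i(\bs u)$. We use the standard fact that on $\Theta^\circ$ the gradient and Hessian of $\psi_i$ in $\bs\theta_i$ exist and equal the mean $\bs m_i(\bs\theta,z_i^-)$ and the covariance matrix $\bs C_i(\bs\theta,z_i^-)$ of $\bs T_i$ under $p_{\bs\theta}$ \cite[Ch.~2]{brown}.

\begin{lemma}
\label{lem:mean}
If, for every $\bs\theta\in\Theta^\circ$, the matrix $\bs C_i$ does not depend on $z_i^-$, then neither does $\bs m_i$.
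\end{lemma}

\textit{Proof:} The difference of the functions $\psi_i$ for two histories has zero Hessian, so it is affine on $\Theta$. It vanishes at each vertex, where both functions equal $\log Z_i(\bs u_l)$. Hence it vanishes identically, and the two gradients agree. \qed

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:affine}}

\textbf{Step 1.} For every history and every $\bs u$, the characteristic functions of $\mu_{\bs u}$ and $\tilde\mu_{\bs u}$ agree after multiplication by $\rho_{\bs\epsilon}$. By (i) and continuity they agree everywhere, so $\mu_{\bs u}=\tilde\mu_{\bs u}$.

\smallskip\noindent
\textbf{Step 2.} If two laws have likelihood ratio $r$, their images under an injection $\bs f$ have likelihood ratio $r\circ\bs f^{-1}$. We can therefore read $d\mu_{\bs u_l}/d\mu_{\bs u_0}$ from (\ref{eq:family}) in either model. With $\tilde{\bs L}$ formed from $\tilde{\bs\lambda}$ at the points in (iv), this gives
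\begin{align}
\bs L^\top\bs T=\Bigl(\log\frac{d\mu_{\bs u_l}}{d\mu_{\bs u_0}}\Bigr)_{l=1}^{Pk}=\tilde{\bs L}^\top\tilde{\bs T}\qquad\text{modulo constants.} \label{eq:ratio}
\end{align}

\noindent
\textbf{Step 3.} The $Pk$ entries of $\bs T$ are linearly independent modulo constants. Indeed, if $\sum_i\bs\alpha_i^\top\bs T_i$ is constant, then its summands, being independent given the history, almost surely equal numbers $c_i(z_i^-)$. Varying one $z_i^-$ at a time shows that each $c_i$ is constant, so $\bs\alpha_i=\bs0$ by (iii).

By (\ref{eq:ratio}) and (iv), these $Pk$ independent functions lie, modulo constants, in the span of the $Pk$ entries of $\tilde{\bs T}$. The two lists are therefore bases of the same space, and (\ref{eq:affine}) holds with the change-of-basis matrix $\bs A$. \qed

\subsection{Proof of Theorem~\ref{thm:block}}

Write $\bs A_{ai}$ and $\bs B_{ia}$ for the $k\times k$ blocks of $\bs A$ and $\bs B=\bs A^{-1}$. By Theorem~\ref{thm:affine},
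\begin{align}
\bs T_i=\sum_{a=1}^P\bs B_{ia}\tilde{\bs T}_a+\bs d_i \label{eq:inverse}
\end{align}
with constant $\bs d_i$. Let $D_{ia}$ be the set of values of $\bs B_{ia}\,\partial\tilde{\bs T}_a/\partial\tilde z_a$ at the points $(\tilde z_a,\tilde z_a^-)$ where $\tilde Q_a>0$. Say that $i$ is \emph{linked} to $a$ if $D_{ia}\neq\{\bs0\}$. Since the supports are intervals, this means that $\bs B_{ia}\tilde{\bs T}_a$ has a nondegenerate distribution for some history. In Steps 1 and 2 we suppose that some $i$ is linked to two indices $a\neq b$, and derive a contradiction.

\smallskip\noindent
\textbf{Step 1.} For each history, the left side of (\ref{eq:inverse}) lies on the curve $\bs T_i(\cdot,z_i^-)$, and $\tilde{\bs z}$ has a positive density on a product of intervals. Thus Lemma~\ref{lem:curve} applies. The histories of different components can be chosen separately, so any vector in $D_{ij}$ and any vector in $D_{ij'}$ are linearly dependent when $j\neq j'$.

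Choose a nonzero $\bs e\in D_{ia}$. Then $D_{ij}\subset\mathbb R\bs e$ for all $j\neq a$. As $D_{ib}$ contains a nonzero multiple of $\bs e$, also $D_{ia}\subset\mathbb R\bs e$. It follows from (\ref{eq:inverse}) that
\begin{align}
\bs\alpha^\top\bs T_i\ \text{ depends only on the history, for every }\bs\alpha\perp\bs e. \label{eq:past}
\end{align}

\noindent
\textbf{Step 2.} Let $\bs z$ have density $p_{\bs\theta}$, where $\bs\theta\in\Theta^\circ$. Relative to $\mu_{\bs u_0}$, the law of $\bs f(\bs z)$ has density proportional to $\exp[(\bs\theta-\bs\lambda(\bs u_0))^\top\bs T]$. By (\ref{eq:inverse}) this factorizes over the components of $\tilde{\bs z}$. Hence both $\bs z$ and $\tilde{\bs z}$ have independent components, and
\begin{align*}
\bs A_{ai}\bs C_i=\Cov(\tilde{\bs T}_a,\bs T_i)=\Cov(\tilde{\bs T}_a)\bs B_{ia}^\top .
\end{align*}
The right side is nonzero for some history, because $i$ is linked to $a$. By (\ref{eq:past}), $\bs C_i=\sigma^2(\bs\theta,z_i^-)\,\bs e\bs e^\top$ for a scalar $\sigma^2$. Therefore $\bs A_{ai}\bs e\neq\bs0$, and in the same way $\bs A_{bi}\bs e\neq\bs0$. Now, for every history,
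\begin{align*}
\bs0=\Cov(\tilde{\bs T}_a,\tilde{\bs T}_b)=\sigma^2(\bs\theta,z_i^-)\,(\bs A_{ai}\bs e)(\bs A_{bi}\bs e)^\top+\sum_{j\neq i}\bs A_{aj}\bs C_j(\bs\theta,z_j^-)\bs A_{bj}^\top .
\end{align*}
The last sum does not involve $z_i^-$. So $\bs C_i$ does not depend on $z_i^-$, and by Lemma~\ref{lem:mean} neither does $\bs m_i$. Since $k\geq2$, there is a nonzero $\bs\alpha\perp\bs e$. For any fixed $\bs\theta\in\Theta^\circ$, (\ref{eq:past}) shows that $\bs\alpha^\top\bs T_i$ equals the constant $\bs\alpha^\top\bs m_i$. This contradicts minimality.

\smallskip\noindent
\textbf{Step 3.} Each $i$ is thus linked to at most one index. Call it $\pi(i)$, choosing arbitrarily if there is none. Fix a history and an index $l$. By (\ref{eq:inverse}), $\bs T_i$ is almost surely a function of $\tilde z_{\pi(i)}$, and hence so is the likelihood ratio
\begin{align*}
r_i=p(z_i\mid z_i^-,\bs u_l)\big/p(z_i\mid z_i^-,\bs u_0).
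\end{align*}
Define $\tilde r_a$ in the same way for the second model. Then $\prod_i r_i=\prod_a\tilde r_a$, as both equal $d\mu_{\bs u_l}/d\mu_{\bs u_0}$. Take the conditional expectation given $\tilde z_a$ under $\mu_{\bs u_0}$. The products $\prod_{i:\pi(i)\neq a}r_i$ and $\prod_{b\neq a}\tilde r_b$ are independent of $\tilde z_a$ and have mean one, so
\begin{align*}
\prod_{i:\,\pi(i)=a}r_i=\tilde r_a .
\end{align*}
Let $\bs T^{(a)}$ be $\bs T$ with the blocks for which $\pi(i)\neq a$ set to zero. Taking logarithms for $l=1,\dots,Pk$ shows that $\bs L^\top\bs T^{(a)}$ is an affine function of $\tilde{\bs T}_a$, with coefficients that do not depend on the history. As $\bs L$ is invertible, the same holds for $\bs T^{(a)}$.

Modulo constants, the $k$ independent entries of $\bs T_i$ therefore lie in the span of the $k$ entries of $\tilde{\bs T}_{\pi(i)}$, and the two spans coincide. Different blocks $\bs T_i$ have different spans, so $\pi$ is a permutation and $\bs A$ is a block permutation matrix. \qed

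\begin{remark}
For $R=0$, Steps 2 and 3 can be omitted. Statement (\ref{eq:past}) already contradicts minimality. If $i$ is not linked to $a$, then $\bs B_{ia}\tilde{\bs T}_a$ is constant, and so $\bs B_{ia}=\bs0$. The invertible matrix $\bs B$ then has one nonzero block in each block row, which makes it a block permutation matrix.
\end{remark}

\end{document}
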